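# Kernel machines with missing covariates and half a working model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The doubly robust classifier of Liu and Goldberg (2023) requires that either the propensity score or the imputation model be correct for both classes. We ask whether half of either model is enough.

First, we let the imputation model ignore the label, or describe one class only. For finitely valued missing covariates, exactly one loss, up to scale and additive terms, is then minimized by the true class probabilities whenever either model is correct. No pointwise link makes this loss convex, and no fixed number of imputations reproduces it. Nevertheless, it yields doubly robust kernel machines when the class probabilities are bounded away from zero and one and belong to the fitted class.

Second, we let the propensity score be correct only up to a factor free of the label. If the Bayes rule lies in a class of VC dimension $V$, this condition alone permits the rate $\sqrt{V/n}$, as does a correct imputation model. If one of the two holds and we are not told which, no classifier is uniformly consistent once the class contains two simple rules. For an $s$-Hölder factor of $d$ covariates with unrestricted distribution, the minimax excess risk is of exact order $\sqrt{V/n}+n^{-3s/(2d)}$.

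**MSC2020 subject classifications:** Primary 62D10; secondary 62C20, 62H30.
**Keywords and phrases:** Classification, missing covariates, double robustness, proper losses, minimax lower bounds.

## 1. Introduction

A doubly robust procedure uses two working models and remains valid when one of them is wrong. With missing covariates, the first model gives the probability that a record is complete, and the second gives the distribution of the missing values. In binary classification each model has two halves, one per class, and often only half of this information is available. For example, a generative model for an expensive biomarker may have been trained on unlabeled records, or on healthy controls only. In a two-phase study, the invitation rates of cases and controls may be fixed by design, while attendance depends in an unknown way on age and residence.

Liu and Goldberg (2023) constructed a convex loss that is Fisher consistent when either model is correct in full, and bounded the excess risk of its kernel machine. Their loss builds on the augmented weighting of Robins et al. (1994). For parametric regression, Lipsitz et al. (1999) gave doubly robust estimating equations that use a covariate model free of the response, and Tchetgen Tchetgen (2009) treated logistic regression. Satten and Kupper (1993) showed how the covariate distribution of the controls and the disease odds determine that of the cases. Little (1992) and White and Carlin (2010) explained that complete-case analysis and imputation are valid under different assumptions.

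More recently, Sell et al. (2024) derived minimax rates for nonparametric classification with missing data. Ray Choudhury et al. (2026) treated logistic regression under completely random missingness by means of a monotone operator. Zhao and Deng (2026) obtained doubly robust estimators for generalized linear models with covariates absent from a target sample.

In this paper, we first halve the imputation model. We construct an augmented logarithmic loss that remains doubly robust, and we show that it is the only loss that recovers the class probabilities in this setting. The uniqueness theorem assumes no continuity, convexity or additive structure. It implies that such a loss must give up both convexity and the use of a fixed number of imputations. For class probabilities bounded away from zero and one, we show that the risk nevertheless has no spurious stationary points, and we obtain convergence rates in which the errors of the two models enter as a product. We also prove that a simple Bayes rule alone no longer guarantees uniform consistency.

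Second, we halve the propensity model by asking only that the ratio of the two class-specific scores be correct. This covers the usual justification of complete-case analysis, namely that missingness does not depend on the label. Here the answer is negative. Without smoothness, no procedure is uniformly valid whenever complete-case analysis or imputation is valid, even in a two-parameter logistic model. We determine the exact minimax rate when the unknown factor is smooth.

The closest work to the first part is Lipsitz et al. (1999). In a parametric model with label-free imputation, the gradient of our loss is an estimating function of their type. To our knowledge, the global inequality for the risk and the uniqueness theorem are new. The classical characterization of the logarithmic score by locality (Bernardo, 1979) does not apply to two classes.

The second part uses mixture arguments in the tradition of Robins and Ritov (1997) and Robins et al. (2009), and a second-order bias statistic in the spirit of Liu et al. (2020). Its masking and reweighting devices come from distribution testing (Batu et al., 2000; Diakonikolas and Kane, 2016). For $s=1$, the same exponents occur in testing earth mover's distance (Do Ba et al., 2011).

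Section 2 fixes the notation and Section 3 constructs the loss. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2. Notation and preliminaries

Let $Y\in\{1,-1\}$ and $X=(X_1,X_2)$, with $X_1\in[0,1]^d$ and $X_2$ in a Borel subset $\mathcal X_2$ of a Euclidean space. We observe $n$ independent copies of $(R,X_1,RX_2,Y)$, where $R=1$ indicates a complete record. Their empirical measure is $\mathbb P_n$. Write $\eta(x)=\mathrm P(Y=1\mid X=x)$. A classifier $f$ has risk $\mathcal R(f)=\mathrm P\{Y\ne f(X)\}$, and $\mathcal R^*$ is the Bayes risk.

Let $\pi^0(x_1,y)=\mathrm P(R=1\mid x_1,y)$, and let $F^0(\cdot\mid x_1,y)$ be the conditional law of $X_2$. Starred symbols denote working models. They are fixed functions, possibly fitted on independent data. Put $\rho_y(x_1)=\pi^0(x_1,y)/\pi^*(x_1,y)$.

**Assumption 1.** *$R$ and $X_2$ are conditionally independent given $(X_1,Y)$.*

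**Assumption 2.** *$\pi^0,\pi^*\ge c_\ell$ for a constant $c_\ell\in(0,1/4]$.*

Liu and Goldberg (2023) require one of the following two conditions.

**Condition 1** (full imputation model). $F^*=F^0$.

**Condition 2** (full propensity model). $\pi^*=\pi^0$.

To halve the first, fix $\gamma\in[0,1]$ and define the measure
$$\mu(dx)=\{\gamma\eta(x)+1-\eta(x)\}\,\mathrm P_X(dx)=\mu_1(dx_1)\,Q^0(dx_2\mid x_1),$$
where $Q^0$ is a probability kernel. For $\gamma=1$, $Q^0$ is the law of $X_2$ given $X_1$ alone. For $\gamma=0$, it is $F^0(\cdot\mid x_1,-1)$. Intermediate values describe an unlabeled sample in which positive records are retained with probability $\gamma$.

**Condition 3** (half imputation model). $Q^*=Q^0$.

**Condition 4** (half propensity model). *$\pi^*(x_1,y)/\pi^0(x_1,y)=w(x_1)$ for some unknown function $w$.*

Condition 4 is weaker than Condition 2. With $\gamma=0$ and $Q^*=F^*(\cdot\mid\cdot,-1)$, Condition 3 is weaker than Condition 1.

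We write $Qg(x_1)=\int g(x_1,x_2)Q(dx_2\mid x_1)$, and $\|\cdot\|$ is the norm of $L_2(\mu)$. The positive constants $c$ and $C$ may change between occurrences.

## 3. Augmented logarithmic loss

### 3.1. The loss

For a number or function $u$ and a label $y$, define $u_y$ by $u_1=u$ and $u_{-1}=1-\gamma u$. We estimate
$$g^0=\frac{\eta}{\gamma\eta+1-\eta},\qquad\text{which satisfies}\qquad \mathrm P(X\in dx,Y=y)=g^0_y(x)\,\mu(dx).$$
Thus $g^0$ is the class probability when $\gamma=1$ and the odds when $\gamma=0$. A candidate $g$ defines the classifier $f_g=\operatorname{sign}(g_1-g_{-1})$. Its excess risk is the $\mu$-integral of $|g^0_1-g^0_{-1}|$ over the set where the sign is wrong, so
$$\mathcal R(f_g)-\mathcal R^*\le2\|g-g^0\|.\tag{3.1}$$

Let $\ell_1(u)=-\log u$ and $\ell_{-1}(u)=-\gamma^{-1}\log(1-\gamma u)$, with $\ell_{-1}(u)=u$ for $\gamma=0$. Then $\ell_y'(u)=-y/u_y$. This is the cross-entropy for $\gamma=1$, and the Kullback–Leibler density-ratio loss (Nguyen et al., 2010) for $\gamma=0$. Define
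$$L_\gamma(g)=\frac{R}{\pi^*(X_1,Y)}\,\ell_Y\{g(X)\}+\Big\{1-\frac{R}{\pi^*(X_1,Y)}\Big\}\,\ell_Y\{Q^*g(X_1)\}.\tag{3.2}$$
Denote its risk by $\mathcal R_\gamma(g)$, and the derivative of the risk at $g$ in the direction $h$ by $\mathcal R'_\gamma(g;h)$.

**Remark 3.1.** The usual augmentation averages the loss over the imputed values. In (3.2) the predictions are averaged first, and the loss is applied afterwards.

### 3.2. Two kernel machines

For $\epsilon\in(0,1/2)$, let $\mathcal G_\epsilon$ be the set of measurable $g$ with $\epsilon\le g_y\le1/\epsilon$ for both labels.

**Assumption 3.** *$g^0\in\mathcal G_\epsilon$.*

This holds for some $\epsilon$ when $\eta$ is bounded away from zero and one. Let $\mathcal H$ be a separable reproducing kernel Hilbert space whose kernel satisfies $\kappa(x,x)\le1$. The set $\mathcal G=\{g\in\mathcal G_\epsilon\cap\mathcal H:\|g\|_{\mathcal H}\le\Lambda\}$ is closed and convex.

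The first machine makes one pass over the data, starting from any $g^{(1)}\in\mathcal G$. At step $i$, write $g=g^{(i)}$. Draw values $Z$ from $Q^*(\cdot\mid X_{i1})$, accepting each with probability $\epsilon g_{Y_i}(X_{i1},Z)$, until one is accepted. Put $X_i^{\rm imp}=(X_{i1},Z)$, $\pi_i^*=\pi^*(X_{i1},Y_i)$, and
$$G_i=-Y_i\left[\frac{R_i}{\pi^*_i}\frac{\kappa(X_i,\cdot)}{g_{Y_i}(X_i)}+\Big(1-\frac{R_i}{\pi^*_i}\Big)\frac{\kappa(X_i^{\rm imp},\cdot)}{g_{Y_i}(X_i^{\rm imp})}\right].$$
Let $g^{(i+1)}$ be the projection in $\mathcal H$ of $g-\Lambda n^{-1/2}G_i$ onto $\mathcal G$. The output is $\bar g=n^{-1}\sum_{i=1}^ng^{(i)}$. The expected number of draws per record is at most $\epsilon^{-2}$.

The second machine, $\widehat g$, minimizes $\mathbb P_nL_\gamma$ over a fixed finite set $\mathcal N\subset\mathcal G_\epsilon$, such as a net of $\mathcal G$.

## 4. Theoretical results

### 4.1. Double robustness

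Let $\chi^2(x_1)$ be the chi-squared divergence of $Q^*(\cdot\mid x_1)$ from $Q^0(\cdot\mid x_1)$. With the convention $0\cdot\infty=0$, define the product error $\Delta$ by
$$\Delta^2=\mathrm E\big[\max_y\{1-\rho_y(X_1)\}^2\,\chi^2(X_1)\big].$$
It vanishes under Condition 2 and under Condition 3.

**Theorem 4.1.** *Under Assumptions 1–3, there are $c,C$, depending only on $c_\ell$ and $\epsilon$, such that for all $g\in\mathcal G_\epsilon$ and $h=g-g^0$,*
$$c\|h\|^2-C\Delta\|h\|\ \le\ \mathcal R'_\gamma(g;h)\ \le\ C\|h\|^2+C\Delta\|h\|.\tag{4.1}$$
*The same bounds hold for $\mathcal R_\gamma(g)-\mathcal R_\gamma(g^0)$. Under Condition 2 or Condition 3, $g^0$ is therefore, up to $\mu$-null sets, the only minimizer and the only first-order stationary point of $\mathcal R_\gamma$ on any convex subset of $\mathcal G_\epsilon$ containing it.*

### 4.2. Uniqueness of the loss

With a full imputation model, every proper loss has a doubly robust augmentation. We now show that this freedom disappears under Condition 3.

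Hold $X_1$ at a fixed value and let $\mathcal X_2=\{1,\dots,N\}$, $N\ge2$. Let $Q^*=q$ have positive entries, and let $\pi^*_1,\pi^*_{-1}\in(0,1)$. Fix a nonempty open interval $J\subset(0,1/\gamma)$, where $1/0=\infty$. A *loss* assigns an arbitrary function $J^N\to\mathbb R$ to each of the $2N+2$ possible records.

We call a loss *doubly proper* if, for every $g^0\in J^N$, its expectation under Assumption 1 is minimized at $g^0$ in both of the following cases:

(a) $\pi^0=\pi^*$, and $Q^0$ is any positive probability vector;

(b) $Q^0=q$, and $\pi^0$ is any point of some fixed neighborhood of $\pi^*$.

**Theorem 4.2.** *A loss is doubly proper if and only if it equals $\omega L_\gamma$ plus a function of the record alone, for some constant $\omega\ge0$.*

**Corollary 4.1.** *In the setting of Theorem 4.2:*

*(i) For every nonconstant map $\psi$ from a convex set into $J$, the function $f\mapsto L_\gamma(\psi\circ f)$ is nonconvex for some complete record.*

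*(ii) Suppose that a loss depends on $q$ only through a fixed number of independent draws from $q$. If its average over the draws is doubly proper for every positive $q$, then that average does not depend on $g$.*

Part (ii) concerns values of the loss. It does not prevent the unbiased sampling of gradients in Sect. 3.2.

### 4.3. Rates of convergence

**Theorem 4.3.** *Suppose that Assumptions 1–3 hold.*

*(i) If $g^0\in\mathcal G$, then $\mathrm E\|\bar g-g^0\|^2\le C(\Lambda n^{-1/2}+\Delta^2)$.*

*(ii) If $\sup_{x_1}\chi^2(x_1)\le M$ and $\min_{g\in\mathcal N}\|g-g^0\|\le\delta$, then for every $b>0$, with probability at least $1-2e^{-b}$,*
$$\|\widehat g-g^0\|^2\le C\Big(\delta^2+\frac{\log|\mathcal N|+b}{n}+\Delta^2\Big).$$

*The constants depend only on $c_\ell$, $\epsilon$ and, in (ii), $M$.*

**Remark 4.1.** Bounds on the classification risk follow from (3.1). If $g^0\in\mathcal G$ and $\mathcal G$ has sup-norm entropy $O(\delta^{-p})$, then (ii) gives $n^{-2/(2+p)}+\Delta^2$. The first term is the usual complete-data rate.

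Theorem 4.3 restricts the class probabilities. Under Condition 1 or Condition 2, it is enough to restrict the Bayes rule; see Theorem 4.4(i). The next result shows that this difference is unavoidable. Let $0,1$ be two points of $\mathcal X_2$, and let $f_+,f_-$ be classifiers with
$$f_\pm(x_1,0)=\pm1,\qquad f_\pm(x_1,1)=1\qquad\text{for all }x_1.\tag{4.2}$$

**Proposition 4.1.** *Let $Q^*$ be uniform on $\{0,1\}$. Consider the laws that satisfy Assumption 1 and Condition 3, with $X_1$ uniform, $\pi^0\in[1/4,3/4]$, and Bayes rule $f_+$ or $f_-$. For each $\gamma$ there is $c>0$ such that, for every $n$, every learning procedure has expected excess risk at least $c$ under one of these laws.*

### 4.4. A minimax bound for half a propensity model

Let $\mathcal F$ be a countable class of classifiers with VC dimension $V$, where $2\le V\le n$. For $s>0$, let $\|\cdot\|_s$ be the Hölder norm on $[0,1]^d$, based on derivatives of order up to $\lceil s\rceil-1$. Fix $K>1$.

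Given $(\pi^*,F^*)$, let $\mathcal P_s$ consist of the laws that satisfy Assumptions 1 and 2, have a Bayes rule in $\mathcal F$, and satisfy either Condition 1, or Condition 4 with $\|w\|_s\le K$. For $s=0$, no restriction is placed on $w$. Define
$$\mathcal M_n(s)=\sup_{\pi^*,F^*}\ \inf_{\widehat f}\ \sup_{\mathcal P_s}\ \mathrm E\{\mathcal R(\widehat f)-\mathcal R^*\}.$$
The infimum is over all procedures, including randomized ones.

**Theorem 4.4.** *Suppose that Assumptions 1 and 2 hold and that $\mathcal F$ contains a Bayes rule.*

*(i) There is a classifier with expected excess risk at most $C\sqrt{V/n}$ whenever Condition 1 or Condition 2 holds. Another classifier has this guarantee whenever Condition 4 holds, for arbitrary $w$.*

*(ii) If $\mathcal F$ contains two rules as in (4.2), then for every $s\ge0$,*
$$c\Big\{\sqrt{V/n}+n^{-3s/(2d)}\Big\}\le\mathcal M_n(s)\le C\Big\{\sqrt{V/n}+n^{-3s/(2d)}\Big\}.$$

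*(iii) In (ii), restrict $X_1$ to have a density bounded by a fixed $\bar p\ge2^d$. The minimax risk is then at least $cn^{-2s/d}$, even if $\eta$ is known to depend on a binary $X_2$ alone and to lie in $[1/4,7/8]$. For $s\ne d/4$, it is at most $C\{\sqrt{V/n}+n^{-2s/d}\}$.*

*The constants depend only on $c_\ell,s,d,K$ and, in (iii), $\bar p$.*

**Remark 4.2.** The lower bounds use $\pi^*\equiv1/2$. Condition 4 then says that $R$ is independent of $Y$ given $X_1$. At $s=0$, complete-case analysis and imputation each attain the rate $\sqrt{V/n}$ under their own condition, yet no combination of them is uniformly consistent under both. For fixed $V$ and unrestricted design, the root-$n$ rate is restored exactly when $s\ge d/3$.

## 5. Concluding remarks

The two conditions of Liu and Goldberg (2023) respond differently to weakening. When the class probabilities are bounded away from zero and one and lie in a known kernel ball, half of the imputation model suffices. Half of the propensity model does not suffice without smoothness, even when the class probabilities have only two parameters.

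Theorem 4.2 concerns losses minimized at $g^0$. It does not characterize surrogates whose minimizers merely have the correct sign, although Proposition 4.1 applies to every procedure. The procedure attaining the rate in Theorem 4.4(ii) uses $s$ and $K$. We have not studied adaptation to these constants, faster rates under margin conditions, or numerical performance.

## Appendix A: Proofs

### A.1. Proof of Theorem 4.1

By Assumption 1,
$$\mathcal R_\gamma(g)=\int\sum_y\Big[\rho_yQ^0\{g^0_y\ell_y(g)\}+(1-\rho_y)(Q^0g^0_y)\,\ell_y(Q^*g)\Big]d\mu_1.$$
The relevant derivatives are bounded on $\mathcal G_\epsilon$, so
$$\mathcal R'_\gamma(g;h)=-\int\sum_yy\Big[\rho_yQ^0\Big(\frac{g^0_yh}{g_y}\Big)+(1-\rho_y)(Q^0g^0_y)\frac{Q^*h}{Q^*g_y}\Big]d\mu_1.\tag{A.1}$$

First replace $Q^*$ by $Q^0$ in (A.1). Put $a_1=1$ and $a_{-1}=\gamma$, so that $g^0_y=g_y-ya_yh$. After this substitution, the terms linear in $h$ sum to $-\sum_yy\,Q^0h=0$. What remains is
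$$\int\sum_ya_y\Big[\rho_yQ^0\Big(\frac{h^2}{g_y}\Big)+(1-\rho_y)\frac{(Q^0h)^2}{Q^0g_y}\Big]d\mu_1.\tag{A.2}$$
The Cauchy–Schwarz inequality gives $0\le(Q^0h)^2/Q^0g_y\le Q^0(h^2/g_y)$. Each bracket therefore lies between $\min(1,\rho_y)Q^0(h^2/g_y)$ and $\max(1,\rho_y)Q^0(h^2/g_y)$. Since $c_\ell\le\rho_y\le1/c_\ell$, the quantity (A.2) lies between $c_\ell\epsilon\|h\|^2$ and $2\|h\|^2/(c_\ell\epsilon)$.

Next we bound the cost of the replacement. With $r=Q^0h/Q^0g_y$,
$$\Big|\frac{Q^*h}{Q^*g_y}-r\Big|=\frac{|(Q^*-Q^0)(h-rg_y)|}{Q^*g_y}\le\epsilon^{-1}(1+\epsilon^{-2})\,\chi\,(Q^0h^2)^{1/2}$$
wherever $\chi<\infty$. The replacement costs nothing where $\rho_1=\rho_{-1}=1$. As $\mu_1\le\mathrm P_{X_1}$, the total cost is at most $4\epsilon^{-4}\Delta\|h\|$. This proves (4.1).

Apply (4.1) at $g^0+th$, divide by $t$, and integrate over $t\in(0,1)$. This bounds the difference of the risks. Finally, a stationary point $g$ satisfies $\mathcal R'_\gamma(g;g^0-g)\ge0$. When $\Delta=0$, (4.1) then forces $\|h\|=0$. □

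### A.2. Proof of Theorem 4.2

Sufficiency follows from Theorem 4.1, because any two elements of $J^N$ lie in some $\mathcal G_\epsilon$.

For necessity, write $A_{x,y}$ for the loss of the complete record $(x,y)$, and $B_y$ for that of an incomplete record. Set $\lambda_{x,y}=\pi^*_yA_{x,y}+(1-\pi^*_y)B_y$. Up to a positive factor, the expected loss is
$$\sum_y\Big[\rho_y\sum_xQ^0(x)g^0_y(x)\lambda_{x,y}(g)+(1-\rho_y)(Q^0g^0_y)B_y(g)\Big].\tag{A.3}$$

*Step 1: consequences of (a).* Let $Q^0$ tend to the point mass at $x$. For all $g^0,g\in J^N$, we obtain
$$e_x(g^0,g):=\sum_yg^0_y(x)\{\lambda_{x,y}(g)-\lambda_{x,y}(g^0)\}\ge0.$$
As in Savage (1971), define $H_x(u)=\inf_g\sum_yu_y\lambda_{x,y}(g)$ for $u\in J$. This function is finite and concave, and every $g$ with $g(x)=u$ attains the infimum. For such $g$, the number $\lambda_{x,1}(g)-\gamma\lambda_{x,-1}(g)$ is therefore a supergradient of $H_x$ at $u$.

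Let $J_0$ be the set where all the $H_x$ are differentiable. Its complement in $J$ is countable. For $g(x)=u\in J_0$,
$$\lambda_{x,1}(g)=\gamma H_x(u)+(1-\gamma u)H'_x(u),\qquad\lambda_{x,-1}(g)=H_x(u)-uH'_x(u).\tag{A.4}$$
These expressions depend on $u$ alone. Using right derivatives, define the nonnegative, locally finite measure $\nu_x(du)=-u(1-\gamma u)\,dH'_x(u)$. The Stieltjes measures of the functions in (A.4) satisfy
$$u_y\,d\lambda_{x,y}(u)=-y\,\nu_x(du).\tag{A.5}$$

*Step 2: consequences of (b).* Define
$$D_y=\sum_xq_xg^0_y(x)\{\lambda_{x,y}(g)-\lambda_{x,y}(g^0)\}-(qg^0_y)\{B_y(g)-B_y(g^0)\}.$$
By (A.3), $\sum_xq_xe_x+\sum_y(\rho_y-1)D_y\ge0$ for all $(\rho_1,\rho_{-1})$ in a fixed neighborhood of $(1,1)$. Hence $|D_y|\le C\sum_xq_xe_x$.

Suppose that $g^0,g\in J_0^N$ differ only in coordinate $x$, where they take the values $u<u'$. By (A.4), the other coordinates contribute nothing to $D_y$ or to $\sum_z q_ze_z$, and
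$$e_x=H_x(u')+(u-u')H'_x(u')-H_x(u)\le(u'-u)\{H'_x(u)-H'_x(u')\}.$$

Now move coordinate $x$ from $a$ to $b$ along a partition with points in $J_0$, keeping the other coordinates fixed in $J_0$. The sum of the $|D_y|$ is at most $C\{H'_x(a)-H'_x(b)\}$ times the mesh. Along the segment, $qg_y$ is continuous and bounded away from zero. Divide each $D_y$ by the corresponding $qg_y^0$, sum, and let the mesh tend to zero. By (A.5), the increment of $B_y$ along the segment is
$$-y\,q_x\int_a^b\frac{\nu_x(du)}{qg_y},\tag{A.6}$$
where $g(x)=u$ inside the integral.

*Step 3: path independence.* Take $x\ne z$, and fix the remaining coordinates in $J_0$. Write $p(u,v)=qg$ when $g(x)=u$ and $g(z)=v$. Consider a rectangle $[a,b]\times[a',b']$ with corners in $J_0^2$. Computing the increment of $B_1$ by (A.6) along the two boundary paths from $(a,a')$ to $(b,b')$ gives
$$q_x\int_a^b\Big\{\frac1{p(u,a')}-\frac1{p(u,b')}\Big\}\nu_x(du)=q_z\int_{a'}^{b'}\Big\{\frac1{p(a,v)}-\frac1{p(b,v)}\Big\}\nu_z(dv).$$
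Since $\partial_up=q_x$ and $\partial_vp=q_z$, this says that $p^{-2}\nu_x(du)\,dv$ and $p^{-2}du\,\nu_z(dv)$ give the rectangle equal mass. Such rectangles determine locally finite measures, so $\nu_x(du)\,dv=du\,\nu_z(dv)$ on $J^2$. Consequently $\nu_x(du)=\omega\,du$ for all $x$, with a common $\omega\ge0$.

It follows that each $H'_x$ is continuous, and so $J_0=J$. Up to additive constants, (A.5) gives $\lambda_{x,y}(g)=\omega\ell_y\{g(x)\}$, and (A.6) gives $B_y(g)=\omega\ell_y(qg)$. Solving for $A_{x,y}$ yields $\omega L_\gamma$. □

### A.3. Proof of Corollary 4.1

(i) Take a complete record $(x,y)$ and vary only $t=f(z)$, where $z\ne x$. Up to a constant, the loss is a positive multiple of $-\ell_y\{b+q_z\psi(t)\}$ for a fixed $b$. Log-convex functions are convex. Convexity for $y=1$ therefore makes $\psi$ convex, and convexity for $y=-1$ makes it concave. Thus $\psi$ is affine. But then $\log(b+q_z\psi)$ is convex only if $\psi$ is constant.

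(ii) The averaged functions $A_{x,y}(g)$ and $B_y(g)$ are polynomials in $q$. By Theorem 4.2, taking differences of $\lambda_{x,1}$ shows that $\omega(q)$ is a polynomial. Comparing $B_1$ at $g$ with $B_1$ at a constant vector shows that $\omega(q)\log(qg)$ is also a polynomial.

Suppose that $\omega(q)\ne0$ for some $q$. Choose a nonconstant $g$ and a segment through $q$ on which $qg$ varies. On this segment, the logarithm of a nonconstant affine function would be rational, which is impossible. Hence $\omega\equiv0$. □

### A.4. Proof of Theorem 4.3

(i) The accepted draw has law $g_{Y_i}Q^*/Q^*g_{Y_i}$. By (A.1), the conditional expectation of $\langle G_i,h\rangle_{\mathcal H}$ given the past is $\mathcal R'_\gamma(g^{(i)};h)$. Also, $\|G_i\|_{\mathcal H}\le2/(c_\ell\epsilon)$.

We use the standard stochastic approximation argument (Nemirovski et al., 2009). With $h^{(i)}=g^{(i)}-g^0$, nonexpansiveness of the projection gives
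$$\|h^{(i+1)}\|^2_{\mathcal H}\le\|h^{(i)}\|^2_{\mathcal H}-2\Lambda n^{-1/2}\langle G_i,h^{(i)}\rangle_{\mathcal H}+C\Lambda^2/n.$$
Summing and using $\|h^{(1)}\|_{\mathcal H}\le2\Lambda$, we find $n^{-1}\sum_i\mathrm E\,\mathcal R'_\gamma(g^{(i)};h^{(i)})\le C\Lambda n^{-1/2}$. By (4.1), $\mathcal R'_\gamma(g^{(i)};h^{(i)})\ge c\|h^{(i)}\|^2-C\Delta^2$. Jensen's inequality completes the proof.

(ii) Put $Z_g=L_\gamma(g)-L_\gamma(g^0)$ and $h=g-g^0$. Then $|Z_g|\le C\{|h(X)|+|Q^*h(X_1)|\}$, which is bounded by a constant. Since $(Q^*h)^2\le(1+M)Q^0h^2$ and $\mathrm P_X\le2\epsilon^{-1}\mu$, we have $\mathrm EZ_g^2\le C\|h\|^2$.

Let $v=(\log|\mathcal N|+b)/n$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-b}$,
$$|(\mathbb P_n-\mathrm E)Z_g|\le C(\|g-g^0\|\sqrt v+v)\qquad\text{for all }g\in\mathcal N.$$
Compare $\widehat g$ with the element of $\mathcal N$ nearest to $g^0$, and apply both risk bounds of Theorem 4.1. With $r=\|\widehat g-g^0\|$, this gives $cr^2\le C\{\delta^2+(r+\delta)(\Delta+\sqrt v)+v\}$, and the claim follows. □

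### A.5. Proof of Proposition 4.1

We use the following observation twice.

**Lemma A.1.** *Let $X_1$ be uniform on the union of $k\ge n^2$ disjoint cells of equal volume. Consider two priors, each assigning independent and identically distributed laws of $(X_2,Y,R)$ to the cells. If the mean law of $(R,RX_2,Y)$ is the same under both priors, then the two marginal laws of the sample are within total variation distance $1/2$.*

*Proof.* The values of $X_1$ have the same law under both priors. Given values lying in distinct cells, so do the remaining observations. Two values share a cell with probability at most $n^2/(2k)$. □

List a law of $(X_2,Y)$ in the order $(0,1),(0,-1),(1,1),(1,-1)$. For $\sigma=\pm1$, put $v_\sigma=(2+\sigma)/4$ and define
$$P_\sigma\propto(1,\ 1,\ 1+v_\sigma,\ 1-\gamma v_\sigma),\qquad\Gamma=(1,\ -\gamma,\ -1,\ \gamma).$$
For small $|t|$, $P_\sigma+t\Gamma$ is a probability vector whose $Q^0$ is uniform. Its label marginal does not depend on $t$. Its Bayes decision is $1$ at $x_2=1$ and $\operatorname{sign}(t)$ at $x_2=0$, where a wrong decision costs $(1+\gamma)|t|$.

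For each $y$, choose the propensity scores $\pi_{\sigma,y}$ to solve
$$\sum_\sigma\pi_{\sigma,y}(P_\sigma+t\Gamma)(x,y)=\tfrac12\sum_\sigma P_\sigma(x,y),\qquad x=0,1.$$
If $\gamma=0$ and $y=-1$, then $(1/2,1/2)$ is a solution for every $t$. Otherwise, the system is nonsingular at $t=0$, with that solution. Hence there is $\tau>0$ such that solutions in $[1/4,3/4]$ exist for $t=\pm\tau$.

Partition the cube into $k\ge n^2$ equal cells and give them independent uniform signs $\sigma$. The mean probabilities of complete records, and the label marginal, do not depend on $t$. Lemma A.1 therefore applies to $t=\pm\tau$.

Let $\Sigma$ be the volume of $\{x_1:\widehat f(x_1,0)=1\}$. The excess risks are at least $\tau(1-\Sigma)$ and $\tau\Sigma$, respectively. Their expectations under the two priors sum to at least $\tau/2$. □

### A.6. Proof of the upper bounds in Theorem 4.4

Draw one imputation $X^{\rm imp}=(X_1,X_2^{\rm imp})$ from $F^*$ for each record. Consider the three losses
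$$\frac R{\pi^*}I\{Y\ne f(X)\},\qquad I\{Y\ne f(X^{\rm imp})\},\qquad\frac R{\pi^*}I\{Y\ne f(X)\}+\Big(1-\frac R{\pi^*}\Big)I\{Y\ne f(X^{\rm imp})\}.$$
Each is a sum of bounded multiples of indicators from VC classes. The expected supremum over $\mathcal F$ of its empirical deviation is therefore at most $C\sqrt{V/n}$ (van der Vaart and Wellner, 1996, Sects. 2.6 and 2.14).

The third loss is unbiased for $\mathcal R(f)$ under Condition 1 or Condition 2 (Liu and Goldberg, 2023, Theorem 3.1). The second is unbiased under Condition 1. Under Condition 4, the excess of the first over a Bayes rule $f^*$ has expectation
$$\mathrm E\big[w(X_1)^{-1}|2\eta(X)-1|\,I\{f(X)\ne f^*(X)\}\big]\ge c_\ell\{\mathcal R(f)-\mathcal R^*\}.$$
Empirical risk minimization thus proves (i). Denote the minimizers of the first two losses by $f_{\rm cc}$ and $f_{\rm imp}$.

The remaining upper bounds are trivial for $s=0$. For $s>0$, we choose between $f_{\rm cc}$ and $f_{\rm imp}$ using the next lemma. Put $r_n=n^{-1/2}+n^{-3s/(2d)}$. In the case of a bounded density and $s\ne d/4$, put $r_n=n^{-1/2}+n^{-2s/d}$ instead.

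**Lemma A.2.** *Let $|\xi|\le2/c_\ell$ and $S=\sup_{\|w\|_s\le K}|\mathrm E\{w(X_1)\xi\}|$. There is a statistic $T\ge0$, based on $2n$ independent copies of $(X_1,\xi)$, such that $\mathrm E(S-T)_+\le Cr_n$. If $\mathrm E(\xi\mid X_1)=0$, then also $\mathrm ET\le Cr_n$.*

*Proof.* Rescale so that $|\xi|\le1$.

*One scale.* Partition $[0,1]^d$ into $k$ congruent cubes $A$. Let $\zeta=\xi\,m(X_1)$ for a known function $m$ with $|m|\le1$. Put $p_A=\mathrm P(X_1\in A)$ and $z_A=\mathrm E[\zeta I\{X_1\in A\}]$.

Let $b_A$ be one plus the number of the first $k\wedge n$ copies that fall in $A$. Then $\sum_Ab_A\le2k$. With $\vartheta=\sum_Az_A^2/b_A$, the Cauchy–Schwarz inequality gives $\sum_A|z_A|\le(2k\vartheta)^{1/2}$. From the last $n$ copies, form
$$U=\frac1{n(n-1)}\sum_{i\ne j}\sum_A\frac{\zeta_i\zeta_j\,I\{X_{i1},X_{j1}\in A\}}{b_A}.$$

Condition on the $b_A$, and set $v=\sum_Ap_A^2/b_A^2$ and $\tau=\sqrt v/n$. Then $\mathrm EU=\vartheta$. The variance formula for a U-statistic, together with $p_A/b_A\le\sqrt v$, gives
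$$\operatorname{Var}U\le\frac4n\sum_A\frac{p_Az_A^2}{b_A^2}+\frac{2v}{n(n-1)}\le4\tau(\vartheta+\tau).$$
Bound $|\sqrt{U_+}-\sqrt\vartheta|$ by $|U-\vartheta|/\sqrt\vartheta$ if $\vartheta\ge\tau$, and by $|U-\vartheta|^{1/2}$ otherwise. In both cases its conditional expectation is at most $3\sqrt\tau$.

Since $b_A-1$ is binomial, $p_A\mathrm E(1/b_A)\le1/(k\wedge n)$. Thus $\mathrm Ev\le1/(k\wedge n)$. Define
$$T_{k,m}=(2kU_+)^{1/2},\qquad e_k=k^{1/2}(k\wedge n)^{-1/4}n^{-1/2}.$$
By Jensen's inequality,
$$\mathrm E\Big(\sum_A|z_A|-T_{k,m}\Big)_+\le5e_k,\qquad\text{and}\qquad\mathrm ET_{k,m}\le5e_k\ \text{ if all }z_A=0.\tag{A.7}$$
For a density bounded by $\bar p$, we have $v\le\bar p/k$, and (A.7) holds with $e_k=(\bar pk)^{1/4}n^{-1/2}$.

*All scales.* Let $k_j=2^{jd}$. On each dyadic cube of side $2^{-j}$, let $w_j$ be the Taylor polynomial of $w$ of degree $l=\lceil s\rceil-1$ at the center $x_A$. Put $w_{-1}=0$. Then $\|w-w_j\|_\infty\le C2^{-js}$.

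On each such cube, $w_j-w_{j-1}$ is a polynomial bounded by $C2^{-js}$. By equivalence of norms, its coefficients in the basis $m_{j,\alpha}(x)=\{2^j(x-x_A)\}^\alpha$, $|\alpha|\le l$, are at most $C2^{-js}$ in absolute value. For every $j^*$, it follows that
$$S\le C_1\Big\{k_{j^*}^{-s/d}+\sum_{j=0}^{j^*}k_j^{-s/d}\sum_{|\alpha|\le l}\sum_A\big|\mathrm E[\xi\,m_{j,\alpha}(X_1)I\{X_1\in A\}]\big|\Big\},$$
where $C_1$ depends only on $s,d,K$. Define $T$ by replacing each innermost sum by $T_{k_j,m_{j,\alpha}}$. By (A.7), both expectations in the lemma are at most
$$C\Big(k_{j^*}^{-s/d}+\sum_{j\le j^*}k_j^{-s/d}e_{k_j}\Big).\tag{A.8}$$

Take the least $j^*$ with $k_{j^*}\ge n^{3/2}$, and first let $s\le d/3$. For $k_j\le n$, the summand is $k_j^{1/4-s/d}n^{-1/2}\le k_j^{-1/12}n^{-3s/(2d)}$. For $k_j>n$, it is $k_j^{1/2-s/d}n^{-3/4}$, which increases geometrically to order $n^{-3s/(2d)}$. So (A.8) is $O(n^{-3s/(2d)})$. The expression in parentheses decreases in $s$, so it is $O(n^{-1/2})$ for $s>d/3$.

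For a bounded density, take the least $j^*$ with $k_{j^*}\ge n^2$. The summands are of order $k_j^{1/4-s/d}n^{-1/2}$, and their geometric sum is $O(r_n)$ for $s\ne d/4$. □

At the cost of a constant factor, suppose that there are $3n$ records. Compute $f_{\rm cc}$ and $f_{\rm imp}$ from the first $n$, and condition on them. Define
$$D(x,y)=I\{y\ne f_{\rm cc}(x)\}-I\{y\ne f_{\rm imp}(x)\},\qquad\xi=\frac R{\pi^*}\{D(X,Y)-D(X^{\rm imp},Y)\}.$$
Let $\theta=\mathrm ED(X,Y)$ and $\theta^*=\mathrm ED(X^{\rm imp},Y)$. From the other $2n$ records, compute $T$ and the sample mean $\widehat\theta$ of $D(X^{\rm imp},Y)$. Output $\widehat f=f_{\rm imp}$ if $\widehat\theta>T$, and $\widehat f=f_{\rm cc}$ otherwise.

*Case I: Condition 1 holds.* Then $\theta=\theta^*$ and $\mathrm E(\xi\mid X_1)=0$, and
$$\mathcal R(\widehat f)-\mathcal R(f_{\rm imp})=\theta I\{\widehat\theta\le T\}\le T+|\widehat\theta-\theta^*|.$$

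*Case II: Condition 4 holds with $\|w\|_s\le K$.* Then $\theta-\theta^*=\mathrm E\{w(X_1)\xi\}$, so $|\theta-\theta^*|\le S$, and
$$\mathcal R(\widehat f)-\mathcal R(f_{\rm cc})=-\theta I\{\widehat\theta>T\}\le(S-T)_++|\widehat\theta-\theta^*|.$$

In each case the right side has expectation at most $Cr_n$. The classifier being compared with has expected excess risk at most $C\sqrt{V/n}$. This proves the upper bounds. □

### A.7. Proof of the lower bounds in Theorem 4.4

For complete data and $2\le V\le n$, the minimax excess risk over all laws with a Bayes rule in $\mathcal F$ is at least $c\sqrt{V/n}$ (Massart and Nédélec, 2006, Theorem 4). Data with $\pi^0=\pi^*=1/2$ can be simulated from complete data. This gives the first term in (ii), and allows us to assume $n\ge16$ there.

*Step 1: laws within a cell.* Take $\pi^*\equiv1/2$. Let $F^*$ be supported on $\{0,1\}$, with $F^*(\{1\}\mid x_1,1)=2/3$ and $F^*(\{1\}\mid x_1,-1)=1/3$.

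For small $t\ge0$, let $M_t$ be the law of $(X_2,Y,R)$ under which $X_2$ given $(Y,R)$ follows $F^*$, and
$$M_t(Y=1)=\tfrac23-t,\qquad M_t(R=1)=\tfrac12,\qquad M_t(Y=1\mid R=1)=\tfrac23+t.$$
This law satisfies Condition 1. Its Bayes rule is $f_-$, and deciding $1$ at $x_2=0$ costs $t$. The law $M_0$ also satisfies Condition 4, with $w=1$, and both $f_+$ and $f_-$ are Bayes rules for it. Each of the six observable outcomes has $M_0$-probability at least $1/18$.

Put $p_t=M_t(X_2=1\mid R=1)=5/9+t/3$ and $\eta_t(x)=M_t(Y=1\mid X_2=x,R=1)$. Then $2\eta_t(0)-1=t/(1-p_t)\ge2t$ and $\eta_0(1)=4/5$. Let $a=8t/\{\eta_t(1)-\eta_t(0)\}$, which is $O(t)$.

For $\sigma=\pm1$, let $M_{t,\sigma}$ be the law under which $R$ is independent of $(X_2,Y)$ and
$$\mathrm P(R=1)=\frac{1+\sigma a}2,\qquad\mathrm P(X_2=1)=p_t+\frac{\sigma-a}4,\qquad\mathrm P(Y=1\mid X_2)=\eta_t(X_2).$$
This law satisfies Condition 4 with $w=(1+\sigma a)^{-1}$. Its Bayes rule is $f_+$. For small $t$ we have $\mathrm P(X_2=0)\ge1/6$, so deciding $-1$ at $x_2=0$ costs at least $t/3$.

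Averaging over $\sigma$ gives $\mathrm P(R=1)=1/2$ and $\mathrm P(R=1,X_2=1)=p_t/2$. All complete records therefore have the same probabilities as under $M_t$. The average of $\mathrm P(Y=1)$ is
$$\eta_t(0)+\{\eta_t(1)-\eta_t(0)\}(p_t-a/4)=(\tfrac23+t)-2t=M_t(Y=1).$$
Hence
$$\tfrac12(M_{t,1}+M_{t,-1})\ \text{ and }\ M_t\ \text{ induce the same law of }(R,RX_2,Y).\tag{A.9}$$

*Step 2: smoothness.* Partition $[0,1]^d$ into $k$ congruent cubes, and call the concentric cube of half the side the *core*. All designs below are uniform within each core and give no mass outside the cores.

Let $\varphi_A$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, equal to one on the core of $A$ and supported in the interior of $A$. Values $w_A=1+O(t)$ extend to $w=1+\sum_A(w_A-1)\varphi_A$, and $\|w\|_s\le1+Ctk^{s/d}$ for $s>0$.

Set $t=t_0k^{-s/d}$ with $t_0$ sufficiently small. Then $\|w\|_s\le K$ when $s>0$, all propensity scores lie in $[1/4,3/4]$, and $\eta\in[1/4,7/8]$. Let $\Sigma$ be the fraction of the total core volume on which $\widehat f(\cdot,0)=1$.

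*Step 3: bounded density.* Take $k$ of order $n^2$ with $k\ge n^2$, and give the cores equal mass. The density is at most $2^d$. Under the first prior, every core carries $M_t$. Under the second, the cores carry $M_{t,\sigma}$ with independent uniform signs. In both, $\eta$ depends on $x_2$ alone.

The excess risks are at least $t\Sigma$ and $t(1-\Sigma)/3$, respectively. By (A.9) and Lemma A.1, their expectations sum to at least $t/6$. Since $t$ is of order $n^{-2s/d}$, this proves the lower bound in (iii).

*Step 4: unrestricted design.* Take $k$ of order $n^{3/2}$ with $k\ge C_0n^{3/2}$, where $C_0\ge32$ is a large constant. Put $\beta=n/k$. Independently, declare each core *heavy* with probability $\beta$, and *light* otherwise. Give heavy cores weight $1/n$ and light cores weight $1/k$. The design is obtained by dividing by the total weight $W\ge1$.

Heavy cores carry $M_0$ under both priors. Light cores carry $M_t$ under the first prior, and $M_{t,\sigma}$ with independent uniform signs under the second. The first prior is supported on laws satisfying Condition 1 with Bayes rule $f_-$. The second is supported on laws satisfying Condition 4 with Bayes rule $f_+$. Both sets lie in $\mathcal P_s$.

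Suppose first that the sample size is Poisson with mean $2nW$. The sequences of records in different cores are then independent under either prior, and positions within cores carry no information. Under the first prior, a core yields the sequence $(o_1,\dots,o_r)$ with probability
$$\beta e^{-2}\frac{2^r}{r!}\prod_jM_0(o_j)+(1-\beta)e^{-2\beta}\frac{(2\beta)^r}{r!}\prod_jM_t(o_j).$$
Under the second, the last product becomes $\frac12\sum_\sigma\prod_jM_{t,\sigma}(o_j)$.

By (A.9), the two probabilities agree for $r\le1$. For $r\ge2$ they differ by at most $(2\beta)^r/r!$, and each is at least $\beta e^{-2}2^r18^{-r}/r!$. There are $6^r$ sequences of length $r$. The chi-squared divergence for one core is therefore at most
$$e^2\sum_{r\ge2}\frac{216^r\beta^{2r-1}}{r!}\le C\beta^3.$$
For all cores together it is at most $\exp(Cn^3/k^2)-1$. When $C_0$ is large, the total variation distance is at most $1/4$.

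Interleave the sequences uniformly at random and retain the first $n$ records. This reproduces the original experiment unless fewer than $n$ records were drawn. By $W\ge1$ and Chebyshev's inequality, that event has probability at most $2/n$. The two marginal laws of a sample of size $n$ are thus within total variation distance $1/4+4/n\le1/2$.

The number $n_H$ of heavy cores has mean $n$, so $n_H\le8n$ with probability at least $7/8$. On this event, $W\le9$ and $n_H/k\le1/4$. The excess risk is then at least $t/36$ under the first prior if $\Sigma\ge1/2$. It is at least $t/108$ under the second prior if $\Sigma<1/2$.

The probabilities of these two events, under their respective priors, sum to at least $1/2$. The two expected excess risks therefore sum to at least $(t/108)(1/2-1/4)$. Since $t$ is of order $n^{-3s/(2d)}$, the lower bound in (ii) follows. □
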